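# Exact Dynamic Critical Exponents for the Berretti–Sokal Algorithm at the Honeycomb Theta Point

Claude

*Autonomous unpublished manuscript*

We determine the dynamic critical behavior of the Berretti–Sokal algorithm for the Duplantier–Saleur theta polymer, that is, the self-avoiding walk on the honeycomb lattice with a factor $1/2$ for each hexagon that it borders. The integrated autocorrelation times of the length, the energy and the squared end-to-end distance are of order $\langle N\rangle^{15/7}$, as is the mixing time from the zero-step walk. The exponential autocorrelation time is of order $\langle N\rangle^{3}$. A nonreversible variant reduces the integrated times to order $\langle N\rangle^{8/7}$, and no algorithm that alters only the last step can decorrelate the walk in a time of smaller order. The bounds match up to constant factors and use no scaling hypothesis. The walk without attraction is not covered.

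**KEY WORDS:** Markov chain; dynamic critical exponent; Monte Carlo; self-avoiding walk; theta point; percolation.

## 1. INTRODUCTION

Many static critical exponents of two-dimensional lattice models are known exactly. For dynamic critical exponents, which govern the cost of simulating these models, one usually has only inequalities. In this paper we compute the dynamic exponents of a standard local Monte Carlo algorithm for a two-dimensional polymer model that is not of mean-field type.

The algorithm is that of Berretti and Sokal [1]. It samples self-avoiding walks (SAWs) of variable length $N$ by repeatedly appending or deleting a step at the free end. The length moves roughly like a one-dimensional random walk, which led Berretti and Sokal to conjecture that the autocorrelation time satisfies $\tau\sim\langle N\rangle^2$. Sokal and Thomas [2] treated the algorithm as a random walk on the tree of all SAWs. Assuming that the number of $N$-step walks grows as $\mu^N N^{\gamma-1}$, they proved

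$$\langle N\rangle^2\lesssim\tau\lesssim\langle N\rangle^{1+\gamma}. \tag{1.1}$$

Related bounds are due to Lawler and Sokal [3] and to Randall and Sinclair [4]. In dimensions $d\geq5$ one has $\gamma=1$ [5], and the two sides of (1.1) agree. Sokal and Thomas expected the conjecture to fail in general, and they posed the problem of finding the exact behavior. To our knowledge it has not been found for any lattice polymer model with $\gamma>1$.

We solve this problem for the theta-point model of Coniglio *et al.* [6] and Duplantier and Saleur [7]. Here a SAW $\omega$ on the honeycomb lattice has weight $\beta^{N}2^{-H(\omega)}$, where $H(\omega)$ is the number of hexagons that contain an edge of $\omega$. This is a short-range self-attraction. The critical activity is $\beta=1$, and the static exponents found in [7] are $\nu=4/7$ and $\gamma=8/7$. (For grand-canonical simulations of self-attracting walks, see [8].) We prove that, as $\beta\uparrow1$,

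$$\tau_{\rm int}\asymp t_{\rm mix}\asymp\langle N\rangle^{15/7},\qquad \tau_{\exp}\asymp\langle N\rangle^{3}. \tag{1.2}$$

Here $\tau_{\rm int}$ refers to any observable in a class that includes $N$, $H$ and the squared end-to-end distance, and $t_{\rm mix}$ is the mixing time from the zero-step walk.

Thus the law $\tau\sim\langle N\rangle^2$ fails for this model in all three senses. The statistical errors are governed by the exponent $15/7=1+\gamma$ at the *upper* end of (1.1). The exponential autocorrelation time is larger still. This does not contradict (1.1), because attractive weights are not submultiplicative.

The exponent $15/7$ comes from a bottleneck. Most walks have their free end sealed in a small pocket. The walks that still have room to grow have total weight $O(1)$ on each level of the tree, and every large rearrangement must pass through them. So a total mass $\langle N\rangle^{\gamma}$ has to relax through a resistance $\langle N\rangle$. The exponent $3$ comes from very rare walks that enclose their own free end in a comb-shaped corridor.

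We also give a nonreversible algorithm for the same model, with one extra bit of memory, for which

$$\tau_{\rm int}\asymp\langle N\rangle^{8/7} \tag{1.3}$$

for the same observables. A different nonreversible version of the Berretti–Sokal algorithm was studied numerically by Hu, Chen and Deng [9].

The proofs rest on an exact sum rule (Lemma 3.1). It is a form of the known correspondence between this model and percolation interfaces [6, 7], and is closely related to Sheffield's exploration trees [10] and to the loop configurations with defects of Khristoforov and Smirnov [11]. The static estimates that we need are derived from it in Section 3. We have no such sum rule for the SAW without attraction, and for that model the original conjecture remains open in low dimensions.

## 2. PRELIMINARIES

We collect here the facts about Markov chains and percolation that will be used. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\leq A\leq CB$.

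### 2.1. Reversible chains on a tree

Consider a countable tree with root $o$. We write $|y|$ for the level of $y$, $y^-$ for its parent, and $\omega\succeq y$ if $\omega$ is $y$ or a descendant of $y$. Let $P$ be a nearest-neighbor transition matrix that is reversible for a probability measure $\pi>0$. Assume that $P(y,y^-)=1/M$ for $y\neq o$, and that $P(y,y)\geq1/2$ for all $y$, so that $P$ is positive semidefinite.

Inner products, norms and means $\langle\cdot\rangle$ refer to $\pi$, and $\bar f=f-\langle f\rangle$. With $\nabla g(y)=g(y)-g(y^-)$, the Dirichlet form is

$$\mathcal E(g)=(g,(I-P)g)=\frac1M\sum_{y\neq o}\pi(y)\,\nabla g(y)^2. \tag{2.1}$$

The spectral gap is $\inf_g\mathcal E(g)/\operatorname{Var}g$, and $\tau_{\exp}=-1/\log(1-\text{gap})$. For a stationary chain $(X_s)$, reversible or not, we define

$$\tau_{{\rm int},f}=\lim_{t\to\infty}\frac{\operatorname{Var}\sum_{s<t}f(X_s)}{2t\operatorname{Var}f}. \tag{2.2}$$

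For a reversible chain with positive gap, $\tau_{{\rm int},f}=\Sigma(f)/\operatorname{Var}f-1/2$, where

$$\Sigma(f)=(\bar f,(I-P)^{-1}\bar f)=\sup_g\,[2(\bar f,g)-\mathcal E(g)]=\sup_g\frac{(\bar f,g)^2}{\mathcal E(g)}. \tag{2.3}$$

Finally, $t_{\rm mix}(\kappa)$ is the least $t$ such that $\|P^t(o,\cdot)-\pi\|_{\rm TV}\leq\kappa$.

The next lemma is standard in substance. Part (a) is a Hardy inequality, and is a weighted counterpart of the upper bound of [2]. Put

$$J_f(y)=\sum_{\omega\succeq y}\pi(\omega)f(\omega).$$

**Lemma 2.1.** Suppose that, for some $s\in(0,1]$ and $\Lambda<\infty$,

$$\sum_{\omega\succeq y}\pi(\omega)e^{s(|\omega|-|y|)}\leq\Lambda\,\pi(y)\qquad\text{for all }y.$$

Then:

(a) $\|g-g(o)\|_2^2\leq(2M\Lambda/s)\,\mathcal E(g)$ for every function $g$, where $\mathcal E(g)$ is the sum in (2.1).

(b) $\Sigma(f)=M\sum_{y\neq o}J_{\bar f}(y)^2/\pi(y)$ for every $f\in l^2(\pi)$.

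*Proof.* By the Schwarz inequality,

$$[g(\omega)-g(o)]^2\leq\frac1{1-e^{-s}}\sum_{o\neq y\preceq\omega}e^{s(|\omega|-|y|)}\,\nabla g(y)^2.$$

Summing against $\pi(\omega)$ gives (a).

For (b), write $(\bar f,g)=\sum_{y\neq o}J_{\bar f}(y)\nabla g(y)$. The interchange of sums is justified by applying (a) to the function with gradient $|\nabla g|$. By (a) again, every square-summable gradient comes from some $g\in l^2(\pi)$. We may therefore optimize (2.3) separately in each $\nabla g(y)$. ∎

### 2.2. Critical percolation

We embed the honeycomb lattice in the plane with edges of length 1 and a vertex at $0$. The graph distance is at most twice the Euclidean distance. We write $B(x,r)$ for the closed Euclidean disk.

Let $\sigma$ assign independent fair signs to the hexagons, and let $\partial\sigma$ be the set of edges that separate hexagons of opposite sign. A *plus path* is a sequence of adjacent hexagons of sign $+$, and minus paths are defined likewise. We use Harris's inequality and the following three facts.

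**(P1)** (Russo–Seymour–Welsh; see [12].) A large rectangle of fixed shape is crossed lengthwise by a plus path with probability at least $c$. For $1\leq r\leq R$, the annulus with radii $r,R$ contains a plus circuit around its center with probability at least $1-C(r/R)^c$.

**(P2)** For $1\leq r\leq R$, the probability that this annulus is crossed by both a plus path and a minus path is at most $C(r/R)^{1/4}$.

**(P3)** Let $Q$ be a square of side $2r$, and let $Q^+,Q^-$ be the congruent squares attached to two opposite sides of $Q$. Let $u$ be an edge within distance $r/2$ of the center of $Q$. Let $A_u$ be the event that one hexagon at $u$ is joined to the far side of $Q^+$ by a plus path in $Q\cup Q^+$, and the other is joined to the far side of $Q^-$ by a minus path in $Q\cup Q^-$. Then $\mathbb P(A_u)\geq cr^{-1/4}$ for $r\geq r_0$.

The two-arm exponent $1/4$ is due to Smirnov and Werner [13]. Du, Gao, Li and Zhuang [14, Eq. (1.6)] proved that the two-arm probability from a fixed radius to radius $R$ is $\asymp R^{-1/4}$. Statements (P2) and (P3) are this estimate combined with Kesten's theorems on quasi-multiplicativity and on the separation and extension of arms [15; 12, Section 4].

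## 3. RANDOM WALK ON THE TREE OF THETA POLYMERS

The SAWs $\omega=(\omega_0=0,\omega_1,\dots,\omega_N)$ on the honeycomb lattice form a tree. The root $o$ is the zero-step walk, and $\omega^-$ is obtained by deleting the last step of $\omega$. We write $N=|\omega|$, and call $\omega_*=\omega_N$ the *tip*. We put $\operatorname{rad}\omega=\max_i\|\omega_i\|_\infty$. For $\beta=e^{-\varepsilon}<1$ let

$$\pi(\omega)=Z^{-1}\beta^{|\omega|}2^{-H(\omega)},\qquad Z=Z(\varepsilon)=\sum_\omega\beta^{|\omega|}2^{-H(\omega)},\qquad L=\varepsilon^{-4/7}. \tag{3.1}$$

Lemma 3.1 will show that $Z$ is finite exactly when $\beta<1$.

Fix $M\geq6$. The Berretti–Sokal algorithm is the chain with

$$P(\omega,\omega^-)=\frac1M,\qquad P(\omega^-,\omega)=\frac{\beta}{M}\,2^{H(\omega^-)-H(\omega)}, \tag{3.2}$$

which otherwise stays put. It satisfies the assumptions of Section 2.1.

We call $f\geq0$ a *scaling observable* if it does not depend on $\beta$ and there is a $\Delta>0$ such that

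$$f(\omega)\leq C\big[1+|\omega|+(\operatorname{rad}\omega)^{7/4}\big]^\Delta,\qquad \langle f\rangle\geq c\,\varepsilon^{-\Delta}\ \text{ for small }\varepsilon. \tag{3.3}$$

By Proposition 3.1 below, $N$ is a scaling observable with $\Delta=1$. So is $H$, since $N/3\leq H\leq N+1$. So are $|\omega_*|^2$ and $(\operatorname{rad}\omega)^2$, with $\Delta=8/7$.

**Theorem 3.1.** For the chain (3.2), as $\beta\uparrow1$:

(a) $\tau_{\exp}\asymp\langle N\rangle^3$.

(b) $\tau_{{\rm int},f}\asymp\langle N\rangle^{15/7}$ for each scaling observable $f$.

(c) $t_{\rm mix}(\kappa)\asymp\langle N\rangle^{15/7}$ for each fixed $\kappa\in(0,1)$.

The constants may depend on $M$, $f$ and $\kappa$. From now on $\varepsilon$ is assumed to be sufficiently small.

The plan of the proof is as follows. By Lemma 2.1, the dynamics is controlled by the total weight of the descendants of each walk. At $\beta=1$, this weight simply counts the vertices that the walk can still reach (Lemma 3.1). For $\beta<1$, the count is cut off at distance $L$ in unexplored territory (Lemmas 3.2–3.4 and Proposition 3.1). In a corridor built by the walk itself, it is cut off only at distance $1/\varepsilon$. The second fact leads to (a), in Section 4. The first leads to (b) and (c), in Section 5.

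It is convenient to change the weights by a bounded factor. Let $F(\omega)$ be the set of hexagons that contain a vertex of $\omega$ other than its tip. Define

$$w(o)=1,\qquad w(\omega)=\tfrac83\,2^{-|F(\omega)|}\quad(\omega\neq o).$$

Every hexagon at an internal vertex of $\omega$ contains an edge of $\omega$, and so do at least two of the three hexagons at $0$. Hence $H\leq|F|\leq H+1$, and $w\asymp2^{-H}$.

We say that a vertex $x$ is *reachable* from $y$ if some $\omega\succeq y$ has tip $x$.

**Lemma 3.1.** If $x$ is reachable from $y$, then

$$\sum_{\omega\succeq y,\ \omega_*=x}w(\omega)=w(y). \tag{3.4}$$

*Proof.* The case $x=y_*$ is trivial. The case $y=o$ follows from the others, since each one-step walk has $w=1/3$ and can reach every $x\neq0$.

So let $y\neq o$ and $x\neq y_*$. Choose a path $\rho$ such that the concatenation $y\circ\rho$ is a SAW ending at $x$. Let $\sigma$ be $+$ on $F(y)$, and independent and fair elsewhere. Define the random edge set

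$$\eta=\rho\,\triangle\,\partial\sigma. \tag{3.5}$$

The law of $\eta$ does not depend on $\rho$. Indeed, if $\rho'$ is another choice, then $\rho\triangle\rho'$ has even degrees, so it equals $\partial s$ for some sign function $s$. It has no edge at any vertex of $y$ other than the tip, so we may take $s=+$ on $F(y)$. The map $\sigma\mapsto s\sigma$ then preserves the law of $\sigma$.

In $\eta$, the vertices of $y$ other than the tip have degree 0. The tip has odd degree and lacks one of its edges, so it has degree 1. All remaining vertices except $x$ have degree 0 or 2. Following $\eta$ from $y_*$ therefore gives a self-avoiding continuation $\xi$ of $y$, which we stop on arrival at $x$. It does arrive almost surely, because by (P1) there is a plus circuit surrounding $\rho$, and $\xi$ cannot cross it.

Now $\xi=\rho$ if and only if $\partial\sigma$ contains no edge of $\rho$. This happens if and only if $\sigma=+$ on all of $F(y\circ\rho)$, which has probability $w(y\circ\rho)/w(y)$. Since the law of $\xi$ does not depend on the choice of $\rho$, summing over $\rho$ gives (3.4). ∎

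Thus $w$, restricted to the walks ending at $x$, is a probability measure $\mathbf P_x$, and

$$\mathbf P_x(\omega\succeq y)=w(y)\,\mathbf 1[x\text{ is reachable from }y]. \tag{3.6}$$

For $y\neq o$, the conditional law of the rest of the walk is that of the path $\xi$ constructed from (3.5), and we are free to choose $\rho$.

**Lemma 3.2.** Let $N_r$ be the number of steps made by $\omega$ after its first visit to $B(\omega_*,r)$. For all $x$ and all $r,K\geq1$,

$$\mathbf P_x(N_r>Kr^{7/4})\leq CK^{-c}. \tag{3.7}$$

*Proof.* We may assume $x\neq0$. Condition on the shortest initial segment $y\neq o$ whose tip is within graph distance $2r+1$ of $x$. Take for $\rho$ a geodesic, diverted around a hexagon if it passes through $0$. The continuation $\xi$ cannot cross a plus circuit surrounding $\rho$, and forcing $\sigma=+$ on $F(y)$ only helps such a circuit to exist. By (P1), the probability that $\omega$ leaves $B(x,R)$ after visiting $B(x,r)$ is at most $C(r/R)^c$.

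Next let $u$ be an edge at a large distance $s$ from $\{0,x\}$. Condition on the first step, and choose $\rho$ to avoid $B(u,s/2)$. In this disk $\eta=\partial\sigma$. If $u\in\omega$, the hexagons on the two sides of $\omega$ supply a plus path and a minus path from $u$ to the boundary of the disk. By (P2),

$$\mathbf P_x(u\in\omega)\leq C(1+s)^{-1/4}.$$

Hence the expected number of edges of $\omega$ in $B(x,R)$ is at most $CR^{7/4}$.

The left side of (3.7) is therefore at most $C(r/R)^c+C(R/r)^{7/4}/K$. Take $R=K^{2/7}r$. ∎

In the next two lemmas, $e$ is one of the four unit coordinate vectors. Every vertex has an edge along which $v\cdot e$ increases by at least $1/2$. So if the tip of $y$ maximizes $v\cdot e$ over $v\in y$, then every vertex sufficiently far beyond it in direction $e$ is reachable.

**Lemma 3.3.** There are $r_1,c>0$ with the following property. Let $r\geq r_1$, let the tip of $y\neq o$ maximize $v\cdot e$ over $v\in y$, and let $(x-y_*)\cdot e\geq7r$. Then, under $\mathbf P_x(\,\cdot\mid\omega\succeq y)$, with probability at least $c$ the walk makes at least $cr^{7/4}$ further steps before leaving $B(y_*,7r)$.

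*Proof.* Use coordinates centered at $y_*$, with first axis $e$. Choose $\rho$ to follow the positive axis, within bounded distance, up to abscissa $6r$, and then to proceed to $x$ at abscissas greater than $11r/2$. Let $\sigma'$ be independent fair signs on all hexagons. Realize $\sigma$ in (3.5) by changing $\sigma'$ to $+$ on $F(y)$.

Let $Q=[2r,4r]\times[-r,r]$, and let $Q^+$ and $Q^-$ be the squares above and below it. These three squares contain no hexagon of $F(y)$. On their union, put $\tilde\sigma=\sigma'$ above $\rho$ and $\tilde\sigma=-\sigma'$ below $\rho$. The signs $\tilde\sigma$ are independent and fair, and $\eta=\partial\tilde\sigma$ there.

Let $X$ be the number of edges $u$ for which the event $A_u$ of (P3) occurs for $\tilde\sigma$. Then $\mathbb EX\geq cr^{7/4}$. For edges $u,v$ at distance $s$, apply (P2) in two disjoint disks around $u$ and $v$, and in an annulus surrounding both. This gives

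$$\mathbb P(A_u\cap A_v)\leq C(1+s)^{-1/4}r^{-1/4}.$$

Hence $\mathbb EX^2\leq Cr^{7/2}$, and the Paley–Zygmund inequality yields $\mathbb P(X\geq cr^{7/4})\geq c$.

Let $E$ be the event that each of the rectangles

$$[-3r,5r]\times[2r,3r],\qquad[-3r,-2r]\times[-3r,3r],\qquad[-3r,5r]\times[-3r,-2r]$$

is crossed lengthwise by a plus path of $\sigma'$. These rectangles avoid both $Q$ and $\rho$, and $\mathbb P(E)\geq c$ by (P1) and Harris's inequality. Given the signs in $Q$, the variable $X$ is increasing in $\sigma'$, because a minus path of $\tilde\sigma$ in $Q^-$ is a plus path of $\sigma'$. Applying Harris's inequality conditionally on the signs in $Q$, we get

$$\mathbb P(E,\ X\geq cr^{7/4})\geq c.$$

Suppose that $E$ and $A_u$ both occur. The three crossings are also plus paths of $\sigma$. Together with the two arms from $u$, they contain a closed chain of hexagons in $B(y_*,7r)$ that winds once around $y_*$. The only edge of $\eta$ that crosses this chain is $u$. So $\xi$ traverses $u$ before leaving the disk. On $E$, it therefore makes at least $X$ steps before leaving. ∎

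**Lemma 3.4.** Let $y$ lie in the half-plane $\{v\cdot e\leq a\}$, let $x$ be reachable from $y$, and let $a\leq b<x\cdot e$. Let $T(b)$ be the first time $t$ at which $\omega_t\cdot e>b$. Then

$$\mathbf E_x\big[\beta^{T(b)-|y|}\mid\omega\succeq y\big]\leq Ce^{-c(b-a)/L}. \tag{3.8}$$

*Proof.* Put $T_j=T(a+8Lj)$. For $0\leq j<\lfloor(b-a)/8L\rfloor$, Lemma 3.3 with $r=L$ applies to the walk up to time $T_j$. Given this walk, $T_{j+1}-T_j\geq cL^{7/4}=c/\varepsilon$ with probability at least $c$. So the conditional mean of $\beta^{T_{j+1}-T_j}$ is at most $1-c$. Multiply these bounds over $j$. ∎

Define

$$G_y(x)=\sum_{\omega\succeq y,\ \omega_*=x}\beta^{|\omega|-|y|}\frac{w(\omega)}{w(y)},\qquad Z_y=\sum_xG_y(x).$$

Since $w\asymp2^{-H}$, we have $J_1(y)\asymp\pi(y)Z_y$ and $Z\asymp Z_o$. Let $\mathcal Y_a$ be the set of walks whose tip is their first vertex with $\|v\|_\infty>a$.

**Proposition 3.1.**

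(a) $G_o(x)\leq Ce^{-c|x|/L}$, and $Z_y\leq C(L+\operatorname{rad}y)^2$ for all $y$.

(b) $\sum_{y\in\mathcal Y_a}\beta^{|y|}w(y)\leq Ce^{-ca/L}$ for all $a\geq0$.

(c) $Z\asymp L^2=\varepsilon^{-8/7}$, $\ \langle N\rangle\asymp\varepsilon^{-1}$ and $\langle|\omega_*|^2\rangle\asymp L^2$. Each moment of $\varepsilon N$ and of $(\operatorname{rad}\omega)/L$ is bounded uniformly in $\varepsilon$.

*Proof.* (a) Lemma 3.1 gives $G_y\leq1$. If $\|x\|_\infty>\operatorname{rad}y+1$, Lemma 3.4 gives

$$G_y(x)\leq C\exp[-c(\|x\|_\infty-\operatorname{rad}y)/L].$$

Now sum over $x$.

(b) Consider those $y\in\mathcal Y_a$ with $y_*\cdot e>a$. A fixed vertex $x$, far away in direction $e$, is reachable from all of them. By (3.6), they contribute at most $\mathbf E_x\beta^{T(a)}$. Apply Lemma 3.4 and sum over $e$.

(c) Part (a) gives $Z\leq CL^2$. Lemma 3.2 with $r=L$ gives $G_o(x)\geq c$ for $|x|\leq L$, so $Z\geq cL^2$.

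Next, $\langle e^{\varepsilon N/2}\rangle=Z(\varepsilon/2)/Z(\varepsilon)\leq C$, which bounds the moments of $\varepsilon N$. For fixed $\lambda>0$ and small $\varepsilon$,

$$\langle e^{-\lambda\varepsilon N}\rangle=\frac{Z((1+\lambda)\varepsilon)}{Z(\varepsilon)}\asymp(1+\lambda)^{-8/7}, \tag{3.9}$$

with constants independent of $\lambda$. Taking $\lambda$ large and using Jensen's inequality gives $\langle N\rangle\geq c/\varepsilon$.

Splitting a walk at its initial segment in $\mathcal Y_a$ and using (a) and (b), we find

$$\pi(\operatorname{rad}\omega>a)\leq C(1+a/L)^2e^{-ca/L}.$$

This bounds the moments of $(\operatorname{rad}\omega)/L$, and hence of $|\omega_*|/L$. Finally, $\pi(\omega_*=x)\leq C/L^2$ for every $x$, so $\langle|\omega_*|^2\rangle\geq cL^2$. ∎

## 4. THE EXPONENTIAL AUTOCORRELATION TIME, BY HARDY'S INEQUALITY AND A COMB

*Proof of Theorem 3.1(a).* A continuation of $y$ to $x$ has at least $|x-y_*|$ steps. By Lemma 3.1,

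$$\sum_{\omega\succeq y}\frac{\pi(\omega)}{\pi(y)}\,e^{\varepsilon(|\omega|-|y|)/2}\leq C\sum_xe^{-\varepsilon|x-y_*|/2}\leq C\varepsilon^{-2}.$$

So Lemma 2.1 applies with $s=\varepsilon/2$ and $\Lambda=C\varepsilon^{-2}$, and the gap is at least $c\varepsilon^3$.

For the opposite bound, draw the honeycomb lattice as a brick wall. Its vertices are the points $(i,j)\in\mathbb Z^2$. All horizontal edges are present, and $(i,j)$ is joined to $(i,j+1)$ when $i+j$ is even. Let $n=\lfloor1/\varepsilon\rfloor$ and

$$D=\{(i,j):i\in\{0,1\},\ 0\leq j\leq8n+2\}\ \cup\ \{(i,4k):2\leq i\leq n,\ n\leq k\leq2n\}.$$

This is a comb. Its spine is a zigzag path starting at $(1,0)$, and it has $n+1$ horizontal teeth.

Let $U$ be the union of the closed hexagons that meet $D$. Consecutive teeth of $U$ are separated by two rows of hexagons, and $U$ is a topological disk. Its interior vertices are those of $D$, together with one vertex $(2,4k+1)$ at the base of each tooth.

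Let $y$ be a SAW that runs once through all the vertices of the boundary cycle of $U$, finishing at $(1,-1)$, and then steps to $(1,0)$. By a lattice symmetry we may take its starting point as the origin. The continuations of $y$ are confined to the interior of $U$, and they have three properties:

1. The first $n$ steps are forced.
2. At least $cn^2$ vertices are reachable, each requiring at least $n$ steps.
3. Every continuation has at most $Cn$ steps, since a walk that has entered the part $i\geq3$ of a tooth cannot leave it.

Let $g(\omega)=\min(|\omega|-|y|,n)$ for $\omega\succeq y$, and $g=0$ otherwise. Since $\pi$ decreases along branches, property 1 gives $\mathcal E(g)\leq n\pi(y)$. Properties 2 and 3 and Lemma 3.1 give

$$\langle g^2\rangle\geq n^2\cdot cn^2\beta^{Cn}\pi(y)\geq cn^4\pi(y).$$

All walks in the support of $g$ have the same first step, so by symmetry the support has probability at most $1/3$. Hence $\operatorname{Var}g\geq\frac23\langle g^2\rangle$, and the gap is at most $Cn^{-3}$. Since $\langle N\rangle\asymp1/\varepsilon$, the result follows. ∎

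**Remark.** Suppose the attraction is strengthened by replacing $2^{-H}$ with $p^H$, where $p<1/2$, and $M$ is enlarged if necessary. Since $H\geq N/3$, the partition function is finite at least for $\beta<(2p)^{-1/3}$. The first half of the proof still gives $\tau_{\exp}<\infty$ for $\beta<1$. For $\beta\geq1$, use a comb without teeth, along which $H$ increases by a bounded amount. The indicator function of the descendants of $y$ shows that the gap is at most $C/n$ for every $n$. So geometric ergodicity is lost at $\beta=1$, strictly before the critical point. This phenomenon was exhibited for artificial trees in [2, 3].

## 5. THE INTEGRATED AUTOCORRELATION AND MIXING TIMES, BY A BOTTLENECK ESTIMATE

Both upper bounds follow from a single inequality.

**Lemma 5.1.** For every $f\in l^4(\pi)$,

$$\sum_{y\neq o}\frac{J_f(y)^2}{\pi(y)}\leq C\varepsilon^{-15/7}\|f\|_4^2. \tag{5.1}$$

*Proof.* By the Schwarz inequality and Proposition 3.1(a),

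$$J_f(y)^2\leq J_1(y)J_{f^2}(y)\leq C\pi(y)(L+\operatorname{rad}y)^2J_{f^2}(y).$$

So the left side of (5.1) is at most $C\langle f^2N(L+\operatorname{rad}\omega)^2\rangle$. By the Schwarz inequality and Proposition 3.1(c), this is at most $CL^2\varepsilon^{-1}\|f\|_4^2$. ∎

For the lower bounds we need a trial function. Smooth functions of $\varepsilon N$ give only the exponent 2. We shall modify such a function slightly, so that it becomes constant on the small pockets.

Given a finite set $\Gamma$ of vertices, call a walk *open* if some point of $\Gamma$ is reachable from it. Initial segments of open walks are open. Let $N_\Gamma(\omega)$ be the length of the longest open initial segment of $\omega$.

**Lemma 5.2.** Given $\lambda,\zeta>0$, there is an $m<\infty$ with the following property. For all small $\varepsilon$ there is a set $\Gamma$ with $|\Gamma|\leq m$ such that $\psi=\exp(-\lambda\varepsilon N_\Gamma)$ satisfies

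$$\|\psi-e^{-\lambda\varepsilon N}\|_2\leq\zeta,\qquad\mathcal E(\psi)\leq C\lambda m\,\varepsilon^{15/7}. \tag{5.2}$$

*Proof.* By (3.6), for any $\Gamma$ and any level $k$,

$$\sum_{y\text{ open},\ |y|=k}w(y)\leq\sum_{x\in\Gamma}\mathbf P_x(|\omega|\geq k)\leq|\Gamma|.$$

The gradient of $\psi$ vanishes except at open walks. Therefore

$$\mathcal E(\psi)\leq\frac{C|\Gamma|}{Z}\sum_{k\geq1}\big(e^{-\lambda\varepsilon(k-1)}-e^{-\lambda\varepsilon k}\big)^2\leq\frac{C|\Gamma|\lambda\varepsilon}{Z},$$

which is the second bound.

For the first, fix a small $\delta>0$. Choose $\Gamma$ with $|\Gamma|\leq C\delta^{-4}$ so that every vertex of $B(0,L/\delta)$ is within distance $\delta L$ of $\Gamma$. Put $r=2\delta L$.

Suppose that $|\omega_*|\leq L/\delta$. Then $\omega_*$ is joined to $\Gamma$ by a path in $B(\omega_*,r)$. So every initial segment of $\omega$ that has not yet visited this disk is open, and $N-N_\Gamma\leq N_r+1$.

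By the Schwarz inequality, Proposition 3.1 and Lemma 3.2,

$$\pi(N_r>\delta/\varepsilon)\leq\frac CZ\sum_xG_o(x)^{1/2}\,\mathbf P_x\big(N_r>c\delta^{-3/4}r^{7/4}\big)^{1/2}\leq C\delta^c.$$

Also $\pi(|\omega_*|>L/\delta)\leq C\delta^2$. Outside an event of probability $C\delta^c$, we thus have

$$0\leq\psi-e^{-\lambda\varepsilon N}\leq\lambda(\delta+\varepsilon).$$

Both functions lie in $[0,1]$, so a small enough $\delta$ gives the first bound. ∎

**Lemma 5.3.** Let $f$ be a scaling observable, and let $h=\varepsilon^\Delta\bar f$. Then $\|h\|_2\asymp\|h\|_4\asymp1$. Moreover, $\lambda$ and $\zeta$ in Lemma 5.2 can be fixed so that $|(h,\psi)|\geq c$ for all small $\varepsilon$.

*Proof.* By (3.3) and Proposition 3.1(c), we have $\|h\|_4\leq C$ and $\langle f\rangle\asymp\varepsilon^{-\Delta}$. Let $\langle\cdot\rangle'$ denote the mean at parameter $(1+\lambda)\varepsilon$. Fix $\lambda$ so large that $\langle f\rangle'\leq\frac12\langle f\rangle$ for all small $\varepsilon$. By (3.9),

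$$(h,e^{-\lambda\varepsilon N})=\varepsilon^\Delta\,\langle e^{-\lambda\varepsilon N}\rangle\,\big(\langle f\rangle'-\langle f\rangle\big)\leq-c.$$

Hence $\|h\|_2\geq c$. Replacing $e^{-\lambda\varepsilon N}$ by $\psi$ changes this inner product by at most $C\zeta$, so it remains to take $\zeta$ small. ∎

*Proof of Theorem 3.1(b).* Lemmas 2.1(b) and 5.1 give $\Sigma(h)\leq C\varepsilon^{-15/7}$. Formula (2.3) and Lemmas 5.2 and 5.3 give

$$\Sigma(h)\geq\frac{(h,\psi)^2}{\mathcal E(\psi)}\geq c\,\varepsilon^{-15/7}.$$

Since $\operatorname{Var}h\asymp1$, the result follows. ∎

*Proof of Theorem 3.1(c).* Let $p_t=P^t(o,\cdot)/\pi(\cdot)$. By reversibility, $p_t=P^tp_0$. Since $P$ is positive semidefinite, the numbers $p_t(o)-1=(\bar p_0,P^t\bar p_0)$ are nonnegative and nonincreasing. For $y\neq o$ we have $J_{\bar p_0}(y)=-J_1(y)$. So Lemmas 2.1(b) and 5.1 give

$$\sum_{t\geq0}[p_t(o)-1]=\Sigma(p_0)\leq C\varepsilon^{-15/7}. \tag{5.3}$$

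Consequently

$$4\|P^t(o,\cdot)-\pi\|_{\rm TV}^2\leq\|p_t-1\|_2^2=p_{2t}(o)-1\leq C\varepsilon^{-15/7}/t.$$

This proves the upper bound.

For the lower bound, let $t=\lfloor\theta\varepsilon^{-15/7}\rfloor$, where $\theta\in(0,1)$ is fixed. We first bound the expected number of visits to the root up to time $t$. Since $\pi(o)=1/Z$, the variational formula for the resolvent reads

$$R(\varepsilon):=\sum_{s\geq0}(1+1/t)^{-s-1}P^s(o,o)=\sup_g\Big[2g(o)-Z\mathcal E(g)-\frac Zt\|g\|_2^2\Big],$$

where $g$ may be restricted to have finite support. Both $Z\mathcal E(g)$ and $Z\|g\|_2^2$ decrease as $\varepsilon$ increases. So $R(\varepsilon)\leq R(\varepsilon')$ for $\varepsilon'=t^{-7/15}\geq\varepsilon$. Applying (5.3) at $\varepsilon'$, we obtain

$$\sum_{s<t}P^s(o,o)\leq CR(\varepsilon')\leq\frac{C\,[\,t+(\varepsilon')^{-15/7}]}{Z(\varepsilon')}\leq Ct^{7/15}. \tag{5.4}$$

By (3.9), we can fix $\lambda$ and $\zeta$ in Lemma 5.2 so that $\langle\psi\rangle\leq(1-\kappa)/3$. Put $u=\sum_{s<t}p_s$, so that $(I-P)u=p_0-p_t$. By (5.4),

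$$\mathcal E(u)=(u,p_0-p_t)\leq u(o)\leq CZt^{7/15}.$$

Since $\psi(o)=1$,

$$1-(p_t,\psi)=((I-P)u,\psi)\leq[\mathcal E(u)\mathcal E(\psi)]^{1/2}\leq C(\varepsilon t^{7/15})^{1/2}\leq C\theta^{7/30},$$

with $C$ independent of $\theta$. For small $\theta$ this is at most $(1-\kappa)/3$. As $0\leq\psi\leq1$, the total variation distance at time $t$ is then at least $(p_t,\psi)-\langle\psi\rangle>\kappa$. This distance is nonincreasing in time, so $t_{\rm mix}(\kappa)>t$. ∎

**Remark.** Lemma 2.1 also applies to the SAW without attraction, with $Z_y=J_1(y)/\pi(y)$. Taking for $f$ an odd function of the first step gives

$$\tau_{\exp}\geq c\sum_{y\neq o}\pi(y)Z_y^2,$$

whereas $\sum_y\pi(y)Z_y=\langle N\rangle+1$. So the Berretti–Sokal conjecture requires the relative variance of $Z_y$ to stay bounded. In two dimensions, Duplantier's copolymer exponents [16] suggest instead that the displayed sum grows with exponent $(39-\sqrt{31})/16\approx2.09$. This value is heuristic, and we do not prove it.

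## 6. A FASTER ALGORITHM, BY DEPTH-FIRST SEARCH

For $\omega\neq o$, the two possible next steps, a left turn and a right turn, lie on a common hexagon. Call $\omega$ a *fork* if this hexagon already contains an edge of $\omega$. Appending a step leaves $H$ unchanged at a fork, and increases $H$ by 1 otherwise.

We define a Markov chain on pairs $(\omega,\pm)$. To *try* a walk $\omega'$ means to move to $(\omega',+)$ with probability $\beta$, provided that $\omega'$ is self-avoiding. If the move is not made, the try fails.

1. From $(o,+)$, select each one-step walk with probability $1/4$, or none with probability $1/4$. Try the selected walk.
2. From $(\omega,+)$, where $\omega\neq o$ is not a fork, try one of the two turns, chosen by a fair coin.
3. From $(\omega,+)$, where $\omega$ is a fork, try the left turn. If that fails, try the right turn.
4. If no try succeeds in cases 1–3, keep the walk and change the sign to $-$.
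5. From $(\omega,-)$ with $\omega\neq o$, if $\omega$ is the left child of a fork, try the right turn from that fork. Otherwise, or if this try fails, move to $(\omega^-,-)$.
6. From $(o,-)$, move to $(o,+)$.

This is a depth-first traversal of a randomly pruned tree, an idea that goes back to incomplete enumeration [17] and recursive sampling [18]. In the present model the traversed tree can be controlled, because it embeds in the lattice.

**Theorem 6.1.** Let $\pi$ be the measure (3.1).

(a) The chain just defined has stationary distribution $\pi(\omega)/2$ at $(\omega,\pm)$. For each scaling observable $f$, it has $\tau_{{\rm int},f}\asymp\langle N\rangle^{8/7}$ as $\beta\uparrow1$.

(b) Let $(X_s)$ be any stationary process with marginal $\pi$ in which each move at most deletes, appends or replaces the last step. Then, for $t\geq1$, the walks $X_0$ and $X_t$ have the same first step with probability at least $1-Ct\langle N\rangle^{-8/7}$.

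For two independent walks the probability in (b) is at most $1/3$. So no such process decorrelates the walk in time $o(\langle N\rangle^{8/7})$.

*Proof.* (a) Define a random subtree $\mathcal T_0$ of the tree of SAWs as follows. The root keeps at most one child, selected as in rule 1. A fork keeps all its children. Every other walk keeps one turn chosen at random, if that turn is self-avoiding. Then $\omega\in\mathcal T_0$ with probability $2^{-H(\omega)}$.

Now retain each nonroot element of $\mathcal T_0$ independently with probability $\beta$, and let $\mathcal T$ be the component of the root. Then

$$\mathbb P(\omega\in\mathcal T)=Z\pi(\omega),\qquad\mathbb E|\mathcal T|=Z.$$

Between successive visits to $(o,+)$, the chain traverses an independent copy of $\mathcal T$. It visits each of $(\omega,+)$ and $(\omega,-)$ exactly once for every $\omega\in\mathcal T$. This identifies the stationary distribution.

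If a fork $y$ has two children $y',y''$, then $w(y')=w(y'')=w(y)$. By (3.4), no vertex is reachable from both. Hence:

> (∗) Two elements of $\mathcal T_0$, neither of which extends the other, have disjoint sets of reachable vertices.

In particular, distinct elements of $\mathcal T$ have distinct tips. Therefore $|\mathcal T|\leq C(1+\max_{\omega\in\mathcal T}\operatorname{rad}\omega)^2$. By Proposition 3.1(b), this maximum exceeds $a$ with probability at most $Ce^{-ca/L}$. It follows that

$$\mathbb E|\mathcal T|^k\leq C_kL^{2k}\qquad\text{for every }k. \tag{6.1}$$

Let $h$ be as in Lemma 5.3, and put $S=\sum_{\omega\in\mathcal T}h(\omega)$. By (3.3) and (6.1), both $|\mathcal T|$ and $\sum_{\mathcal T}|h|$ have finite moments of all orders. The variance formula for regenerative processes [19, Chapter VI] then gives

$$\tau_{{\rm int},f}=\frac{1}{2\operatorname{Var}h}\cdot\frac{\mathbb E(2S)^2}{2\,\mathbb E|\mathcal T|}\asymp\frac{\mathbb ES^2}{Z}. \tag{6.2}$$

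It remains to prove that $\mathbb ES^2\asymp Z^2$.

For the upper bound, Hölder's inequality and (6.1) give

$$\mathbb ES^2\leq\big(\mathbb E|\mathcal T|^3\big)^{1/2}\Big(\mathbb E\sum_{\omega\in\mathcal T}h(\omega)^4\Big)^{1/2}\leq CL^3Z^{1/2}\|h\|_4^2\leq CZ^2.$$

For the lower bound, take $\lambda$, $\Gamma$ and $\psi$ as in Lemma 5.3. Define $\mathcal T'$ in the same way as $\mathcal T$, but retain open walks with probability $\beta^{1+\lambda}$. Then $\mathbb P(\omega\in\mathcal T')=Z\pi(\omega)\psi(\omega)$, and so

$$\Big|\mathbb E\sum_{\omega\in\mathcal T'}h(\omega)\Big|=Z\,|(h,\psi)|\geq cZ. \tag{6.3}$$

Given $\mathcal T_0$, compare the probabilities that $\mathcal T'$ and $\mathcal T$ equal a given finite tree. Their ratio has a factor $\beta^\lambda\leq1$ for each open nonroot element of that tree. It also has a factor

$$\frac{1-\beta^{1+\lambda}}{1-\beta}\leq1+\lambda$$

for each open element of $\mathcal T_0$ that lies outside the tree but has its parent inside. None of these latter elements extends another, so by (∗) there are at most $|\Gamma|$ of them. The ratio is therefore at most $(1+\lambda)^{|\Gamma|}\leq C$. By (6.3), $\mathbb E|S|\geq cZ$, and hence $\mathbb ES^2\geq cZ^2$.

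Since $Z\asymp\langle N\rangle^{8/7}$, part (a) follows from (6.2).

(b) The first step is preserved by any move made from a walk of length at least 2. By stationarity, the probability that $|X_s|\leq1$ for some $0\leq s\leq t$ is at most $(t+1)\,\pi(N\leq1)\leq Ct/Z$. ∎
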